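# Rate-Distortion-Memory Analysis of Quantizers with Error Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantizer with error feedback has to remember its past errors. We study how many bits it has to remember. The input is an arbitrary sequence in $[-1,1]$, the distortion is the worst-case mean squared error (MSE) at the output of a linear time-invariant system $P$ with a bounded frequency response, and the memory is the logarithm of the number of states. We show that the memory needed for an MSE of $D$ at $b$ bits per sample is governed by
$$\Phi(b,D)=\sum_{k\ge0}\left(\tfrac12\log_2\nu_k-b\right)_+,$$
where $\nu_k$ is the order-$k$ prediction error of the spectrum $1+|P|^2/D$. Every quantizer needs at least $\Phi(b+1.26,D)$ bits, even if it is nonlinear, randomized, and followed by an unrestricted decoder. A randomized zero-delay error feedback quantizer that is never overloaded uses at most $16\,\Phi(b-10,D)$ bits.

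For a lowpass system whose passband gain is bounded above and below, we obtain exact asymptotics in the oversampling ratio $\lambda$ and the accuracy $D=4^{-n}$. If $n,\lambda\to\infty$ and $b\lambda/n\to\beta\in(1,\infty)$, the minimum memory over all quantizers is $(\mu(\beta)+o(1))n^2$, with $\mu$ given by elliptic integrals. If $b$ is fixed, $\lambda/n\to\infty$, and $\log\lambda=o(n)$, it is asymptotic to $n^2/(2\log_2(\lambda/n))$, which a deterministic one-bit modulator attains.

## I. Introduction

Quantization replaces each sample of a signal by one of finitely many symbols. When the quantized signal drives a known system, its error can be pushed to the frequencies that the system attenuates by feeding past errors back to the quantizer. This is the principle of $\Delta\Sigma$ modulation. It consumes two resources: the bits that are emitted, and the bits that are stored in the feedback loop.

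The first resource has been studied extensively. Finite impulse response (FIR) feedback filters were optimized in [2], and unrestricted filters for a known input spectrum in [3]. In [4], the optimal filter was identified with a linear predictor, and the overload probability of a dithered quantizer was bounded. Ohno, Shiraki, Tariq, and Nagahara [1] treated a general system $P$ and an unknown input spectrum. They assumed a white quantization error and negligible overload. For a unit-variance input, their optimal MSE $D$ satisfies
$$\ln\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\ln\left(1+\frac{|P[e^{\mathrm i\omega}]|^2}{D}\right)d\omega,\tag{1}$$
where $\nu-1$ is the signal-to-noise ratio of the static quantizer. They deduced that resolution and oversampling are interchangeable in this model.

Without a noise model, exponentially accurate one-bit modulators have been constructed in [5], [6]. Lower bounds on the error have been given in [7], [8].

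The second resource has been studied one architecture at a time. Word lengths have been optimized for linear filters in [9] and for decimators in [10]. For digital $\Delta\Sigma$ modulators, error masking [11] shortens the registers of the later stages, and bus splitting [12] passes the less significant bits through modulators of lower order. These results do not say how much memory a different architecture could save. We know of no earlier lower bound on the memory that covers all quantizers for a given $P$ and $D$.

In this paper, we characterize the trade-off among rate, distortion, and memory for inputs bounded in amplitude. We use no noise model, and we count every overload error. For every bounded $P$, we give lower and upper bounds that match up to absolute constants, additive in the rate and multiplicative in the memory. Relation (1) turns out to be the limit of unbounded memory. A second design removes the multiplicative constant, at a doubly logarithmic cost in rate. For lowpass systems, we then find the leading term of the minimum memory in two regimes of large oversampling.

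The lower bound combines the rectangle property of communication protocols [13] with a Gaussian entropy bound. The upper bounds develop the idea of bus splitting: each bit plane of the quantization error is fed back through its own optimal filter. To exclude overload, we use the recent vector balancing theorem of Guo, Fang, and Lu [14].

## II. Quantizer with Finite Memory

Logarithms written as $\log$ are to base two. Let $p(\omega)=|P[e^{\mathrm i\omega}]|$ be even and bounded, with supremum $\|P\|_\infty$. We identify a sequence $e$ with its $z$ transform and write
$$\|Pe\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}p^2(\omega)\,|e[e^{\mathrm i\omega}]|^2\,d\omega .$$
For sequences of length $\ell$, this equals $e^{\mathsf T}G_\ell e$ for a positive semidefinite Toeplitz matrix $G_\ell$.

**Definition 1.** A *$b$-bit quantizer*, where $b$ is a positive integer, has a finite state set $\mathcal S$, a fixed initial state, and measurable update rules
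$$(s_{t+1},q_t)=F_t(s_t,x_t,\xi),\qquad t=0,1,\dots$$
Here $x_t\in[-1,1]$ is the input, $q_t$ is one of $2^b$ symbols, and $\xi$ is any random element independent of the input. For each horizon $T$, a decoder maps $(q_0,\dots,q_{T-1},\xi)$ to a square-summable sequence $v$. The *memory* of the quantizer is $\log|\mathcal S|$, and its *MSE* is
$$\limsup_{T\to\infty}\ \sup_{x\in[-1,1]^T}\ \frac1T\,\mathbb E\|P(v-x)\|^2 .$$

This definition allows time variation, shared randomness, and a decoder with unlimited delay and memory. A $\Delta\Sigma$ modulator is much more restricted.

**Definition 2.** A quantizer is *direct* if both of the following hold.

1. Its symbols are the mid-rise levels $\pm d/2,\pm3d/2,\dots,\pm(2^b-1)d/2$ for some $d>0$, and $v=(q_0,\dots,q_{T-1})$.
2. Its rule is time-invariant, of the form $F(s_t,x_t,\xi_t)$, with independent and identically distributed $\xi_t$.

Thus, a direct quantizer drives $P$ without delay or decoding. Any random number that it reuses must be kept in its state. In both definitions, only the bits carried from one sample to the next are counted. Fixed coefficients and the arithmetic within one step are not.

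We denote by $M(b,D)$ the minimum memory of a $b$-bit quantizer with an MSE of at most $D$, and by $M_{\rm d}(b,D)$ the minimum over direct quantizers. The value is $\infty$ if no such quantizer exists. Clearly, $M\le M_{\rm d}$.

## III. Optimal Memory

For $D>0$ and $k\ge0$, let
$$\nu_k=\min\left\{\|R\|^2+\frac{\|PR\|^2}{D}\ :\ R=1+r_1z^{-1}+\dots+r_kz^{-k}\right\},\tag{2}$$
and let $R_k$ be the minimizer. It is the prediction error filter for the spectrum $1+p^2/D$, as in [4].

The sequence $\nu_k\ge1$ is nonincreasing, and $\nu_0\cdots\nu_{\ell-1}=\det(I+G_\ell/D)$. By Szegő's theorem [15], its limit $\nu_\infty$ is the number $\nu$ in (1). For real $b$, we define
$$\Phi(b,D)=\sum_{k\ge0}\left(\tfrac12\log\nu_k-b\right)_+=\sup_{\ell\ge0}\left\{\tfrac12\log\det\left(I+\frac{G_\ell}{D}\right)-b\ell\right\}.\tag{3}$$

The second expression can be read as a backlog. A window of $\ell$ samples carries about $\frac12\log\det(I+G_\ell/D)$ bits that matter at the output of $P$. Only $b\ell$ bits can leave during the window, so the rest must wait in the state. The following theorem makes this precise (see Appendix A for the proof).

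**Theorem 1.** *For every bounded $P$, every $b\ge1$, and every $D>0$,*
$$M(b,D)\ge\Phi(b+1.26,D).\tag{4}$$
*Moreover, for every $\ell\ge1$, the eigenvalues $g_i$ of $G_\ell$ satisfy*
$$M(b,D)\ge\frac12\sum_i\log^+\frac{g_i}{5\ell D}-b\ell .\tag{5}$$

Direct quantizers attain (4) up to absolute constants (Appendix B).

**Theorem 2.** *For every bounded $P$, every $b\ge1$, and every $D>0$,*
$$M_{\rm d}(b,D)\le16\,\Phi(b-10,D).$$
*When the right side is finite, the bound is met by a randomized error feedback quantizer that is never overloaded.*

The constants do not depend on the order, the bandwidth, or the resonances of $P$. In particular, a finite memory suffices if $b>\frac12\log\nu_\infty+10$, and no finite memory suffices if $b<\frac12\log\nu_\infty-1.26$.

The factor 16 can be removed by a simpler design with a saturating quantizer (Appendix C).

**Theorem 3.** *Let*
$$\Lambda=2+\sqrt{\tfrac12\ln\left(1+4\|P\|_\infty^2/D\right)},\qquad \gamma=3+\log\Lambda+4\log(4+\log\nu_0).$$
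*For every bounded $P$, every $b\ge1$, and every $D>0$,*
$$M_{\rm d}(b,D)\le\Phi(b-\gamma,D).$$

As $\nu_0\le1+\|P\|_\infty^2/D$, the gap $\gamma$ grows only like $\log\log(\|P\|_\infty^2/D)$. Hence, any memory that can be saved by delay, decoding, or nonlinear processing can also be saved by adding $\lceil\gamma+1.26\rceil$ bits per sample to a direct quantizer.

## IV. Rate-Distortion-Memory Analysis

We now consider oversampled systems and write $D=4^{-n}$, so that $n$ is the accuracy in bits.

**Assumption 1.** For a fixed $c_0>0$ and a real oversampling ratio $\lambda\ge1$, we have $c_0\le p(\omega)\le1/c_0$ for $|\omega|\le\pi/\lambda$, and $p(\omega)=0$ for $\pi/\lambda<|\omega|\le\pi$.

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\kappa$, and let $\mathbf K',\mathbf E'$ be those of modulus $\sqrt{1-\kappa^2}$. We define $\mu(\beta)$ for $\beta>1$ through the parameter $\kappa\in(0,1)$ by
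$$\beta=\frac{\pi(1-\kappa^2)}{4\kappa(\mathbf K'-\mathbf E')},\qquad \mu(\beta)=\frac{\ln2}{\pi}\cdot\frac{\mathbf E-\beta\kappa}{\mathbf K'-\mathbf E'}.\tag{6}$$
The first equation determines $\kappa$ uniquely, because
$$\frac{\kappa(\mathbf K'-\mathbf E')}{1-\kappa^2}=\int_0^{\pi/2}\frac{\kappa\sin^2\phi\,d\phi}{\sqrt{\cos^2\phi+\kappa^2\sin^2\phi}}$$
increases from $0$ to $\pi/4$. In Appendix D, we prove the following.

**Theorem 4.** *Under Assumption 1, let $n\to\infty$, $\lambda\to\infty$, and $b\lambda/n\to\beta\in(1,\infty)$, where $b\ge1$ may be fixed or may vary. Then*
$$M(b,4^{-n})=(\mu(\beta)+o(1))\,n^2 .$$
*If, in addition, $b/\log n\to\infty$, the same formula holds for $M_{\rm d}$.*

The parameter $\beta$ is the number of bits emitted per Nyquist interval, divided by the accuracy. Standard expansions of the elliptic integrals give
$$\mu(\beta)\sim\frac{\ln2}{\pi^2}\ln\frac1{\beta-1}\quad(\beta\downarrow1),\qquad \mu(\beta)\sim\frac1{2\log\beta}\quad(\beta\to\infty).$$
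Thus, the memory diverges only logarithmically at the rate-distortion limit, and it falls only logarithmically when the rate is generous.

When the rate is generous, one-bit direct quantizers are optimal to leading order (Appendix E).

**Theorem 5.** *Under Assumption 1, fix $b\ge1$, and let $n\to\infty$, $\lambda/n\to\infty$, and $\log\lambda=o(n)$. Then*
$$M(b,4^{-n})\sim M_{\rm d}(b,4^{-n})\sim\frac{n^2}{2\log(\lambda/n)} .$$
*For any fixed $A>1$, this is attained by a deterministic direct quantizer with the two levels $\pm A$.*

These theorems bear on two questions raised in [1]. The first is whether oversampling helps at a fixed number of bits per unit time. At $\lambda=1$, a uniform quantizer with $n+O(1)$ bits needs no memory. At large $\lambda$ and a comparable bit rate, every quantizer needs of order $n^2$ bits. Within the regime of Theorem 4, resolution and oversampling become interchangeable again, as only $b\lambda$ enters the leading term.

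The second is the price of not knowing the input spectrum. If the input is known to be bandlimited, the sampling theorem allows one to keep a single sample per Nyquist interval and send it serially, using a memory of order $n$. Our lower bound is proved with a white input. In the regime of Theorem 4, a quantizer that cannot rule out such an input needs a memory of order $n^2$.

## V. Design of the Noise Shaping Filters

The quantizers of Theorems 2 and 3 share one structure. The less significant bits of the error tolerate a worse filter, so they can be forgotten sooner.

Fix a real $b'$ with $4^{b'}>\nu_\infty$; in particular, $b'>0$. Let $\theta_j=9\cdot2^j/(j+3)^2$ for $j\ge0$. This sequence is increasing and satisfies
$$\theta_j\ge2^{j/2-1},\qquad\sum_{j\ge0}2^{-j-1}\theta_j<2 .$$
We assign to bit plane $j$ the filter order
$$k_j=\min\{k:\sqrt{\nu_k}\le2^{b'}\theta_j\}.$$
These orders are finite and nonincreasing. Let $J$ be the first index with $k_J=0$. Put $\delta_j=2^{-j-1}$ for $j<J$, and $\delta_J=2^{-J}$. As $\theta_j$ is increasing,
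$$\sum_{j=0}^J\delta_j\sqrt{\nu_{k_j}}<2^{b'+1}.\tag{7}$$

The input to the static quantizer is
$$u=x+\sum_{j=0}^{J}(R_{k_j}-1)\,w^{(j)},$$
which involves only past values of the errors $w^{(j)}$. At time $t$, we set $y_{J+1}=u_t/d-\frac12$ and choose approximations $y_j\in2^{-j}\mathbb Z$ for $0\le j\le J$. The two designs differ in the rule for this choice. We then put
$$w^{(j)}_t=d\,(y_j-y_{j+1}),\qquad \tilde q_t=d\left(y_0+\tfrac12\right).$$
As the errors sum to $\tilde q_t-u_t$,
$$\tilde q-x=\sum_{j=0}^JR_{k_j}w^{(j)} .\tag{8}$$
Truncation at the horizon $T$ affects a bounded number of bounded terms of (8). Such end effects do not change the MSE, and we omit them below.

Of the error that is $k+1$ samples old, only the planes $j<i_k$ are still needed, where $i_k=\#\{j:k_j>k\}$. Put $b_k=\frac12\log\nu_k-b'$. If $b_k\le0$, then $i_k=0$. Otherwise,
$$\theta_{i_k-1}<2^{b_k},\qquad\text{and hence}\qquad i_k<2b_k+3 .\tag{9}$$
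This explains the first expression in (3): its $k$th term is roughly the word length of the $k$th register. All the filters $R_k$ come from a single run of the Levinson recursion.

## VI. Numerical Examples

The following values are obtained from (6).

| $\arcsin\kappa$ | $45^\circ$ | $30^\circ$ | $15^\circ$ | $5^\circ$ | $1^\circ$ |
|---|---|---|---|---|---|
| $\beta$ | 1.10 | 1.25 | 1.67 | 3.17 | 10.1 |
| $\mu(\beta)$ | 0.250 | 0.197 | 0.145 | 0.101 | 0.069 |

At a rate 10% above the limit, the leading term of the memory is about $n^2/4$. A ninefold increase in the rate reduces it by a factor of less than four.

Next, take an ideal lowpass system and $D=\lambda^{-2r-1}$, the accuracy of a classical modulator of fixed order $r$. For $k\le r$, we have $\nu_k\asymp\lambda^{2(r-k)}$ as $\lambda\to\infty$. The upper bound follows from the filter $(1-z^{-1})^k$, and the lower bound from (16) below.

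By Theorem 1, every quantizer with $b=o(\log\lambda)$ then needs at least
$$\left(\tfrac12r(r+1)+o(1)\right)\log\lambda$$
bits of memory. Theorem 3 attains this with $b=O(\log\log\lambda)$. The terms of (3) are approximately $r\log\lambda,(r-1)\log\lambda,\dots,\log\lambda$. Thus, tapered word lengths, of the kind used in error masking [11], cannot be improved to leading order by any other architecture.

## VII. Conclusions

For every bounded system and inputs in $[-1,1]$, we have determined the trade-off among rate, distortion, and memory up to absolute constants. It is governed by the whole sequence of prediction errors of $1+p^2/D$, of which the relation in [1] retains only the limit. For lowpass systems, we have found the leading term of the minimum memory in two regimes.

Two cases remain open. In the regime of Theorem 4, we have not determined the constant for direct quantizers with bounded $b$. We have also not bounded from below the memory of direct quantizers whose input is guaranteed to be bandlimited.

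## Appendix A: Proof of Theorem 1

Consider a quantizer with an MSE of at most $D$. Fix $\ell$ and $D'>D$. Take $T=m\ell$ so large that $\mathbb E\|P(v-x)\|^2\le TD'$ for every input.

Let $x$ be uniformly distributed on $[-1,1]^T$, and split it into blocks $X_1,\dots,X_m$ of length $\ell$. Let $Z$ consist of $\xi$, all $T$ symbols, and the states $s_\ell,s_{2\ell},\dots,s_{m\ell}$. The blocks and $\xi$ are independent, so
$$\frac1m\sum_{i=1}^mI(X_i;Z)\le\frac1mI(x;Z)\le\log|\mathcal S|+b\ell .\tag{10}$$

For a fixed $\xi$, the inputs that produce a given $Z$ form a product set. Indeed, the condition on $X_i$ is only that it lead from one prescribed state to another while emitting prescribed symbols. Therefore, the blocks are conditionally independent given $Z$, and $\operatorname{Cov}(x\mid Z)$ is block diagonal.

Put $\Sigma=\frac1m\sum_i\mathbb E\operatorname{Cov}(X_i\mid Z)$. As $v$ is a function of $Z$,
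$$TD'\ge\mathbb E\operatorname{tr}\left(G_T\operatorname{Cov}(x\mid Z)\right)=m\operatorname{tr}(G_\ell\Sigma).$$
Each sample has variance $1/3$. Hence,
$$\operatorname{tr}(G_\ell\Sigma)\le\ell D',\qquad\operatorname{tr}\Sigma\le\ell/3 .\tag{11}$$

Let $U$ be a $\rho\times\ell$ matrix with orthonormal rows. The entropy power inequality of Zamir and Feder [16] gives $h(UX)\ge\rho h_0$ whenever the entries of $X$ are independent with differential entropy $h_0$. Here, $h_0=1$ bit. The Gaussian bound on $h(UX_i\mid Z)$, the concavity of $\log\det$, and (10) give
$$\log|\mathcal S|+b\ell\ge\rho-\tfrac12\log\det\left(2\pi e\,U\Sigma U^{\mathsf T}\right).\tag{12}$$

First, take $U=I$. By (11) and the arithmetic-geometric mean inequality,
$$\det(I+G_\ell/D')\det\Sigma\le(4/3)^\ell .$$
Substitution in (12) yields
$$\log|\mathcal S|\ge\tfrac12\log\det(I+G_\ell/D')-\ell\left(b+\tfrac12\log\tfrac{2\pi e}{3}\right).$$
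As $\frac12\log(2\pi e/3)<1.26$, letting $D'\downarrow D$ proves (4).

Second, let the rows of $U$ be the eigenvectors of $G_\ell$ with $g_i>5\ell D$. By (11),
$$\det(U\Sigma U^{\mathsf T})\prod g_i\le(\ell D')^\rho,$$
where the product is over these eigenvalues. As $\pi e/2<5$, (12) gives (5). ∎

## Appendix B: Proof of Theorem 2

Put $c_1=3\sqrt{2\pi}<8$. For a set $C\subset\mathbb R^N$ and a vector $f$, define
$$\mathcal T_fC=\big((C-f)\cap(C+f)\big)+\{\tau f:|\tau|<2\}.$$
We use the following result [14, Lemma 2.1, Proposition 2.2, and Lemma 2.4]:

*Any finite sequence of transforms $\mathcal T_f$ with $\|f\|_2\le1$ maps the cube $(-c_1,c_1)^N$ to a nonempty symmetric convex set.*

**Lemma 1.** *Let $f_1,\dots,f_k$ have Euclidean norms of at most one. There are integer-valued functions $e_t(a_1,\dots,a_t)$ of bits $a_1,\dots,a_t$ such that, for every $a\in\{0,1\}^k$, we have $e_t\equiv a_t\pmod 2$ and $\|\sum_te_tf_t\|_\infty<c_1$.*

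*Proof.* Let $C_k$ be the cube, and let $C_{t-1}=\mathcal T_{f_t}C_t$. Then $0\in C_0$. Suppose that the partial sum $\zeta$ lies in $C_{t-1}$. Then $\zeta=\zeta_0+\tau f_t$ with $\zeta_0\pm f_t\in C_t$. By convexity, $\zeta+ef_t\in C_t$ for all $e\in[-\tau-1,-\tau+1]$. This interval contains an integer of each parity. ∎

Let $k\ge1$. For $t=1,\dots,k$, form a vector from two parts: the coefficients of $z^{-t}R_k$, and the coordinates of $z^{-t}PR_k/\sqrt D$ in an orthonormal basis of the real span of these $k$ functions. By (2), this vector has norm $\sqrt{\nu_k}$. Lemma 1 then gives a causal rule such that, for every bit pattern, $B=\sum_te_tz^{-t}R_k$ satisfies
$$\max_t|B_t|\le c_1\sqrt{\nu_k},\qquad\|PB\|^2\le c_1^2\,kD\,\nu_k .\tag{13}$$

**Rounding rule.** We may assume $\Phi(b-10,D)<\infty$, so that $\nu_\infty\le4^{b-10}$. We use Section V with $b'=b-8$ and $d=2^{-b'-5}$. Let
$$y_J=2^{-J}\lfloor2^Jy_{J+1}+\eta_t\rfloor,$$
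where $\eta_t$ is a fresh uniform variable on $[0,1)$.

For $j=J-1,\dots,0$, draw a fresh fair bit $a_t$, and let $a'_t$ be the parity of the integer $a_t+2^{j+1}y_{j+1}$. This gives two bit streams for each plane. Divide each stream into blocks of length $k_j$. Within a block, apply the rule of (13), and multiply all its outputs by one fair sign, drawn afresh for that stream at the start of the block. Call the resulting integers $e_t$ and $e'_t$, and put
$$y_j=y_{j+1}+2^{-j-1}(e_t+e'_t).$$
The parities ensure that $y_j\in2^{-j}\mathbb Z$.

**Overload.** At any time, at most two blocks of each stream contribute to (8). The first bound in (13) also applies to the current sample of an unfinished block, because $R_k$ is causal. By (7),
$$|\tilde q_t-x_t|\le4c_1d\sum_{j}\delta_j\sqrt{\nu_{k_j}}<c_1/4<2 .$$
Hence, $|\tilde q_t|<3<2^{b-1}d$. Thus, $\tilde q_t$ is always one of the $2^b$ levels, and we emit it.

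**Distortion.** Fix the input and one stream. Each of its bits and signs is fair conditionally on everything drawn earlier. For $a'_t$, this holds because $y_{j+1}$ is determined before $a_t$ is drawn. The blocks of this stream therefore make independent zero-mean contributions to (8).

By (13), the root MSE of this stream is at most $c_1d\,\delta_j\sqrt{D\nu_{k_j}}$. The errors $w^{(J)}_t$ are martingale differences bounded by $d\delta_J$, so their root MSE is at most $d\,\delta_J\sqrt{D\nu_0}$. Different streams may be dependent, so we add them with the triangle inequality. By (7), the total root MSE is at most
$$2c_1d\,2^{b'+1}\sqrt D=\frac{c_1}{8}\sqrt D<\sqrt D .$$

**Memory.** For each stream, we store the bits and the signs of the previous block and of the unfinished block. These determine all the errors needed by the filter. Counting the position within the block and the initially empty previous block, there are at most
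$$(2^{k_j+1}+1)(2^{k_j+1}-2)<2^{4k_j}$$
possibilities. By (9), the total memory is at most
$$8\sum_jk_j=8\sum_ki_k\le16\sum_{k:\,b_k>0}\left(b_k+\tfrac32\right)\le16\,\Phi(b-10,D).\qquad∎$$

## Appendix C: Proof of Theorem 3

We may assume $\Phi(b-\gamma,D)<\infty$. We use Section V with $b'=b-3-\log\Lambda$ and $d=2^{-b'-2}$. With $y=y_{J+1}$ and a single fresh uniform variable $\xi_t\in[0,1)$, let
$$y_j=2^{-j}\lfloor2^jy+\xi_t\rfloor,\qquad 0\le j\le J .$$
We emit the level $q_t$ nearest to $\tilde q_t$. The clipping error $q_t-\tilde q_t$ is not fed back.

Each $y_j$ has conditional mean $y$ given the past. For $j<J$, the integer $2^{j+1}(y_j-y_{j+1})$ lies in $(\xi_t-2,\xi_t+1)$, so it is $0$ or $\pm1$. Thus, for all $j\le J$, the $w^{(j)}_t$ are martingale differences bounded by $d\delta_j$.

**Distortion.** The terms $V_t=z^{-t}\sum_jw^{(j)}_tR_{k_j}$ of (8) are martingale differences. By (7), $\|PV_t\|\le\sqrt D/2$. Hence, $\tilde q-x$ has an MSE of at most $D/4$.

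The sample $\tilde q_t-x_t$ is also a sum of martingale differences. The one at lag $i$ is bounded by $d\sum_j\delta_j|(R_{k_j})_i|$. By (7), the squares of these bounds sum to at most $1/4$. Azuma's inequality gives $\Pr\{|\tilde q_t-x_t|>a\}\le2e^{-2a^2}$.

The largest level is $\Lambda-d/2\ge\Lambda-1$. Therefore,
$$\mathbb E(q_t-\tilde q_t)^2\le\int_0^\infty4a\,e^{-2(\Lambda-2+a)^2}da\le e^{-2(\Lambda-2)^2}=\frac1{1+4\|P\|_\infty^2/D}.$$
The clipping error thus has an MSE of at most $D/4$. By the triangle inequality, the total MSE is at most $D$.

**Memory.** Let $1\le i\le J$. The vector $(w_t^{(0)},\dots,w_t^{(i-1)})$ is a function of $(y\bmod1,\xi_t)$. Restrict $y$ to one of the $2^i$ dyadic intervals of length $2^{-i}$. Each of $y_0,\dots,y_i$ then takes one of two values, according to the side of a line in the $(y,\xi_t)$ plane. These $i+1$ lines produce at most $(i+2)^2$ patterns. Hence, the vector has at most $2^i(i+2)^2$ values, including the initial value zero.

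For $i=i_k\ge1$, (9) bounds this number by
$$\tfrac29(i_k+2)^4\,2^{b_k}\le(2b_k+4)^4\,2^{b_k}.$$
As $2b_k\le\log\nu_0$, the memory is at most
$$\sum_{k:\,b_k>0}\big(b_k+4\log(4+\log\nu_0)\big)\le\Phi(b-\gamma,D).\qquad∎$$

## Appendix D: Proof of Theorem 4

Put $a=n\ln2$, so that $D=e^{-2a}$. As $b\ge1$, we have $\lambda=O(a)$.

**Elliptic integrals.** Let $A=\mathbf E/\kappa$ and $B=(\mathbf K'-\mathbf E')/\kappa$. The standard differentiation formulas and Legendre's relation give
$$\dot A=-\frac{\mathbf K}{\kappa^2},\qquad\dot B=-\frac{\mathbf K'}{\kappa^2},\qquad A\dot B-B\dot A=-\frac{\pi}{2\kappa^3},$$
where the dot denotes $d/d\kappa$. At $\kappa=1$, we have $A=1$ and $B=0$.

Define $\psi(y)=0$ for $0\le y\le1$, and $\psi(A)=\frac\pi2B$. This function is continuous and nondecreasing, and $\psi(y)/y\to\infty$ as $y\to\infty$. Let $\Gamma(y)=\int_0^y\psi$. Differentiation verifies that
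$$\int_\kappa^1\frac{du}{u\,\mathbf E(u)^2}=\frac{2B}{\pi A},\qquad\Gamma(A)=\frac\pi4\left(AB-\frac\pi4\left(\kappa^{-2}-1\right)\right).\tag{14}$$

**Eigenvalues.** Fix $s>0$. Let $\ell=\lfloor sa\lambda\rfloor$, and let $g_0\ge g_1\ge\cdots$ be the eigenvalues of $G_\ell$. We claim that, for each $t>0$,
$$-\frac{\ln g_{\lfloor ta\rfloor}}{2a}\to s\,\psi(t/s).\tag{15}$$

Let $\tau=(\ell-1)/\lambda$. On the real $L_2$ functions bandlimited to $[-\pi,\pi]$, consider the forms
$$Q_{\rm d}(f)=\frac1\lambda\sum_{i=0}^{\ell-1}f(i/\lambda)^2,\qquad Q_{\rm c}(f)=\int_0^\tau f^2 .$$
Up to the factors $c_0^{\pm2}$, the $g_i$ are the nonzero eigenvalues of $Q_{\rm d}$.

The eigenvalues $1>\chi_0>\chi_1>\cdots$ of $Q_{\rm c}$ are the prolate spheroidal eigenvalues. By Bonami and Karoui [17, Theorem 2], uniformly for $i\ge\tau\ge3$,
$$\ln\chi_i=-\frac{\pi^2(i+\frac12)}{2}\int_\kappa^1\frac{du}{u\,\mathbf E(u)^2}+O(\ln i),\qquad\text{where }A(\kappa)=\frac{i+\frac12}{\tau}.$$
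Together with (14), this proves (15) for the $\chi_i$ when $t>s$. The case $t\le s$ follows by monotonicity.

We transfer this to $Q_{\rm d}$. If $\|f\|_2=1$, then $|f^{(N)}|\le\pi^N$. Thus, on $[0,\tau]$, $f$ differs from its Taylor polynomial $h$ of degree less than $N$ by at most $(e\pi\tau/N)^N$. For any fixed $C$, this is below $e^{-Ca}$ for a suitable $N=O(a)$.

The inequality of Coppersmith and Rivlin [18] states that, for $N\le\ell$ and absolute constants $c_2,c_3$,
$$\max_{[0,\tau]}|h|\le c_2e^{c_3N^2/\ell}\max_{0\le i<\ell}|h(i/\lambda)| .$$
Here, $N^2/\ell=o(a)$ because $\lambda\to\infty$. Expansion in Legendre polynomials also gives $\max_{[0,\tau]}h^2\le N^2Q_{\rm c}(h)/\tau$.

Hence, each of $Q_{\rm c}(f)$ and $Q_{\rm d}(f)$ is at most $e^{o(a)}$ times the other, plus $e^{-2Ca+o(a)}$, uniformly in $f$. As $C$ is arbitrary, the min-max principle proves (15).

Restricting $f$ to the subspace where $h=0$ also gives, for every $N\ge1$,
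$$g_N\le c_0^{-2}(\tau+1)(e\pi\tau/N)^{2N}.$$
Thus, the eigenvalues with index beyond a sufficiently large multiple of $a$ are negligible. It follows that both
$$\tfrac12\ln\det(I+G_\ell/D)\qquad\text{and}\qquad\tfrac12\sum_i\ln^+\frac{g_i}{5\ell D}$$
equal $(F(s)+o(1))a^2$, where
$$F(s)=\int_0^\infty\big(1-s\psi(t/s)\big)_+dt=\max_{y\ge0}\{sy-s^2\Gamma(y)\}.$$

**Optimal window.** Maximizing over $s$ first, we obtain
$$\sup_{s>0}\{F(s)-\beta s\}=\max_{y>\beta}\frac{(y-\beta)^2}{4\Gamma(y)} .$$
The last quotient vanishes at $y=\beta$ and at infinity. Its maximizer therefore satisfies $2\Gamma(y)=(y-\beta)\psi(y)$. With $y=A(\kappa)$, (14) reduces this to $\beta B=\frac\pi4(\kappa^{-2}-1)$, which is the first equation in (6). The maximum equals
$$\frac{A-\beta}{\pi B}=\frac{\mu(\beta)}{\ln2}.$$
As $b\ell\ln2\sim\beta sa^2$, (5) gives $M\ge(\mu(\beta)+o(1))n^2$.

The function $F$ is continuous, $F(0^+)=0$, and $F(s)/s\to1<\beta$ as $s\to\infty$. The log-determinant is nondecreasing in $\ell$, so its convergence is uniform for bounded $s$. It is also concave in $\ell$, so large $s$ does not contribute to the supremum in (3). Hence,
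$$\Phi(b,4^{-n})=(\mu(\beta)+o(1))n^2,$$
and this holds for real $b$ as well. As $\gamma=O(\log n)$, Theorem 3 gives the matching direct quantizer whenever $b/\log n\to\infty$.

**Small $b$.** It remains to treat $b<\log^2n$. We first decimate with the filter of [10]. Let
$$m=\lceil\log^2n\rceil,\qquad\lambda'=\frac\lambda m,\qquad\rho=\left\lceil\frac{2n}{\log(2\lambda'/\pi)}\right\rceil,\qquad H=\left(\frac1m\sum_{k=0}^{m-1}z^{-k}\right)^{\rho}.$$
Then $\lambda'$ is at least a constant times $n/\log^4n$, and $\rho=O(n/\log n)$.

Round $x$ to a sequence $\tilde x$ of multiples of $4^{-\lceil n\rceil}$, and compute $y_i=(H\tilde x)_{mi}\in[-1,1]$. At most $\rho$ partial sums are pending at any time, and each needs $O(n+\rho\log m)$ bits. This takes $o(n^2)$ bits in total.

Quantize $y$ with a direct $bm$-bit quantizer, designed for the ideal lowpass system of ratio $\lambda'$ and an MSE of $c_0^2D/16$. By the case already proved, $(\mu(\beta)+o(1))n^2$ bits of memory suffice. Emit each of its outputs $\tilde y_i$ over the next $m$ samples, which needs $bm=o(n^2)$ further bits.

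Writing transforms as functions of $\omega$, let the decoder output $v(\omega)=m\tilde y(m\omega)/H(\omega)$ for $|\omega|\le\pi/\lambda$, and zero elsewhere. In this band, the aliasing formula gives
$$v(\omega)-\tilde x(\omega)=\frac1{H(\omega)}\left(m(\tilde y-y)(m\omega)+\sum_{k=1}^{m-1}(H\tilde x)\left(\omega+\frac{2\pi k}{m}\right)\right).$$
For large $n$, we have $|H(\omega)|\ge\cos^\rho(\pi/(2\lambda'))\ge\frac12$. Also, for $1\le k<m$,
$$|H(\omega+2\pi k/m)|\le(\pi/(2\lambda'))^\rho\le4^{-n}.$$
The first term therefore has a root MSE of at most $\sqrt D/2$. The aliased terms and the rounding of $x$ contribute $o(\sqrt D)$. ∎

## Appendix E: Proof of Theorem 5

Put $L=\log(\lambda/n)$. Then $L\to\infty$ and $L=o(n)$.

**Lower bound.** Let $0<\delta\le\pi/3$. For any complex $\zeta$, comparing imaginary parts shows that $|e^{\mathrm i\omega}-\zeta|\ge\frac12|\omega-\omega_0|$ on $[-\delta,\delta]$, for some $\omega_0$ in this interval. The mean of $\ln|e^{\mathrm i\omega}-\zeta|$ over the interval is therefore at least $\ln(\delta/(2e))$. By Jensen's inequality, every monic polynomial $R$ of degree $k$ satisfies
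$$\frac1{2\delta}\int_{-\delta}^{\delta}|R(e^{\mathrm i\omega})|^2d\omega\ge\left(\frac\delta{2e}\right)^{2k}.\tag{16}$$

Take $\rho=\lfloor n/L\rfloor$, $\ell=\rho^2$, and $\delta=\pi\rho/\lambda$. Consider the principal submatrix of $G_\ell$ on the indices $0,\rho,\dots,(\rho-1)\rho$. It dominates $c_0^2/\lambda$ times the Gram matrix of $1,z,\dots,z^{\rho-1}$ for the mean in (16). By Gram-Schmidt orthogonalization and eigenvalue interlacing,
$$g_0\cdots g_{\rho-1}\ge\left(\frac{c_0^2}{\lambda}\right)^{\rho}\left(\frac{\rho}{2\lambda}\right)^{\rho(\rho-1)} .$$
As $\log(2\lambda/\rho)\sim L$, (5) gives
$$M\ge\rho n-\frac{\rho^2}2\log\frac{2\lambda}\rho-O(\rho\log\lambda)-b\rho^2=(1+o(1))\frac{n^2}{2L}.$$

**Upper bound.** It suffices to use the two levels $\pm A$, which are levels of every mid-rise quantizer with $d=2A$. Choose an integer $\sigma$ with $\cosh(\pi/\sqrt\sigma)\le2-1/A$, and now let $\rho=\lceil2n/L\rceil$.

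Güntürk [5] constructed a filter $R=1+\sum_{i=1}^Nr_iz^{-i}$ of order $N=\sigma(\rho-1)^2+1$ with a $\rho$-fold zero at $z=1$ and $\sum_i|r_i|\le\cosh(\pi/\sqrt\sigma)$. Put $r_i=0$ for $i>N$. Let $Y$ be the set of pending feedback sequences
$$y_i=\sum_{l\ge1}r_{i+l}\,\alpha_l\quad(i\ge0),\qquad|\alpha_l|\le A .$$

From a state $y\in Y$, we compute
$$u=x_t+y_0,\qquad q_t=A\operatorname{sgn}u,\qquad w_t=q_t-u,\qquad y'_i=y_{i+1}+r_{i+1}w_t,$$
with $\operatorname{sgn}0=1$. As $|u|\le2A$, we have $|w_t|\le A$, and hence $y'\in Y$.

To obtain finitely many states, define the moments
$$m_k(y)=\frac1{k!}\sum_iy_i\left(\frac{\pi i}\lambda\right)^k,\qquad\text{so that}\qquad y[e^{\mathrm i\omega}]=\sum_{k\ge0}m_k(y)\left(-\frac{\mathrm i\omega\lambda}{\pi}\right)^k .$$
For large $n$, we have $\pi\sigma\rho\le n$. As $\rho^k/k!\le e^\rho$, every sequence supported on $[0,N]$ satisfies
$$|m_k(y)|\le\|y\|_1\,e^\rho\,2^{-kL}.\tag{17}$$

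Partition $Y$ according to the integers $\lfloor\rho^22^nm_k(y)\rfloor$ for $0\le k<\rho$. Choose one representative in each nonempty cell, with $0$ representing its own cell. The initial state is $0$, and the next state is the representative $y'+\Delta_t$ of the cell of $y'$. The state remains in $Y$, so $|w_t|\le A$ always holds.

As $\|y\|_1\le2AN$ on $Y$, (17) bounds the memory by
$$\sum_{k<\rho}\big((n-kL)_++O(\rho)\big)\le\frac{n^2}{2L}+n+O(\rho^2)=(1+o(1))\frac{n^2}{2L}.$$

Summing the update equations gives, up to end effects,
$$q-x=Rw+\sum_tz^{-t-1}\Delta_t .$$
The first $\rho$ moments of $R$ vanish. Hence, (17) gives $|R|=O(e^\rho4^{-n})=o(2^{-n})$ in the passband.

For the second term, expand each $\Delta_t$ in its moments and apply Parseval's identity for each $k$. As $|\omega\lambda/\pi|\le1$ in the passband, its root MSE is at most
$$\frac1{c_0}\sum_{k\ge0}\sup_t|m_k(\Delta_t)|=O\left(\frac{2^{-n}}{\rho}+Ne^\rho4^{-n}\right)=o(2^{-n}).$$
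Thus, the MSE is at most $4^{-n}$ for large $n$. ∎
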